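\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\resultlead}[1]{\par\smallskip\noindent\emph{#1.}\enspace}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dax}{d_{\mathrm{ax}}}
\newcommand{\dadd}{d_{\mathrm{add}}}
\newcommand{\dall}{d_{\mathrm{all}}}

\title{Tangent incompleteness from four corners:\\
a short proof of the additive obstruction for bilinear resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Is nonsmooth calculus needed to explain why additive models miss the joint
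effect of geometric transformations on a classifier margin? Bounja and Sakat
showed that, under bilinear resampling, the projected first-order response is
a linear form plus a signed sum of absolute-value ridges. They also showed
that one surviving off-coordinate ridge forces an error of order $s$, at
amplitude $s$, on every additive fit. Their proof uses gradient jumps, random
rectangles and distributional derivatives. We give a self-contained proof of
the full result that uses none of these. An off-coordinate ridge coefficient
is a multiple of an alternating sum of four values of the response, and that
sum vanishes on additive functions. Since the best fit in each surrogate
class is continuous, this one identity settles all the cancellation and
obstruction criteria together. It also extends the obstruction to dependent
parameters whose density is positive near the origin.
\end{abstract}

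\section{Introduction}

Transformation tangents approximate a transformed image by a linear function
of the transformation parameters \cite{simard1991}. Bilinear interpolation has
a kink at each grid node, so this approximation can be wrong at first order.
Bounja and Sakat \cite{bs,bsalt} determined how much of the error is visible
to a classifier. For a clean image $x$ and a fixed margin gradient $g$, the
projected response $Z_s(U)=g^\top[T_{sU}(x)-x]$ satisfies
\[
Z_s(U)=s\{\ell^\top U+H(U)\}+O(s^2),\qquad
H(u)=\sum_n C_n|n^\top u|.
\]
Their main result has two parts. The first is a parity criterion for the
completeness of a linear tangent. The second says that, for independent
parameters with full support near the origin, the best additive fit has error
$\Theta(s)$ exactly when $C_n\ne0$ for some direction $n$ off the coordinate
axes. It includes similar criteria for smaller surrogate classes.

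We prove both parts in full, as Theorems~\ref{thm:parity}
and~\ref{thm:main}. The parity criterion already has a proof of a few lines.
The substance lies in the second part, and that is what we simplify, using two
observations.
\begin{enumerate}
\item Place a small axis-parallel rectangle with two opposite corners on the
hyperplane $n^\top u=0$, away from the other ridge hyperplanes. The
alternating sum of $H$ over its corners is a positive multiple of $C_n$. The
same sum is zero for any additive function.
\item Although arbitrary square-integrable components are allowed, the best
additive fit to $H$ is continuous, because its components are averages of
$H$. A fit with zero $L^2$ error is therefore exact at those four corners.
\end{enumerate}

\section{Relation to prior work}

\emph{The known proof.}
Theorem~\ref{thm:parity} is Theorem~1 of \cite{bs}.
Theorem~\ref{thm:main} comprises Propositions~2 and~4 and Corollaries~3
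and~5 there. Another version of that preprint collects these statements as
its Theorem~2 \cite{bsalt}, with the shortest earlier proof known to us. That
proof treats cancellation, axiswise assembly and the finite-dimensional class
by computing jumps of $\nabla H$. The unrestricted class receives a separate
argument. Closedness of the class makes $H$ almost surely additive, so its
rectangle differences vanish almost surely under an enlarged product law.
They then vanish on a box, and so do the distributional derivatives
$\partial_i\partial_jH$. Finally, these derivatives are identified as sums of
hyperplane measures that cannot cancel. The two observations above replace
both arguments. For the sampler expansion and the passage from $Z_s$ to its
first-order term we follow \cite{bs}.

\emph{Rectangles and additive fits.}
Alternating sums over rectangles and closed paths are a classical tool in
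approximation by sums of univariate functions \cite{ds1951,ismailov}. They
appear in \cite{bs} both as the intermediate step just described and as
witnesses for nonadditive sign patterns. The formula for the additive
projection under independence is Hoeffding's \cite{hoeffding1948}; we include
its verification.

\emph{Isolating a ridge.}
Working at a point that lies on only one hyperplane is the usual way to prove
linear independence of ReLU units. It is combined with gradient
discontinuities in \cite[Theorem~2.1]{he2020} and with distributions in
\cite[Lemma~4.4]{hu2026}, and it is also used in \cite{bs}. Separating ridge
functions by finite differences is classical as well
\cite{diaconis1984,ismailov}. Our contribution is to combine these devices so
that a single rectangle suffices for all the criteria.

\section{Parity of the projected error}

Let $m=f_k-f_j$ be a logit margin, differentiable at the image $x\in\R^d$,
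and put $g=\nabla m(x)$. For a random parameter $U\in\R^q$ with law $P_U$ and
an amplitude $s>0$, write
\[
\delta_s(U)=T_{sU}(x)-x,\qquad Z_s(U)=g^\top\delta_s(U).
\]
Norms $\|\cdot\|_2$ and distances refer to $L^2(P_U)$. The even and odd parts
of a function $\psi$ are $\psi_e(u)=[\psi(u)+\psi(-u)]/2$ and
$\psi_o(u)=[\psi(u)-\psi(-u)]/2$. We call $U$ \emph{symmetric} if
$U\overset d=-U$. In that case, taking expectations in the identity
$[\psi(u)^2+\psi(-u)^2]/2=\psi_e(u)^2+\psi_o(u)^2$ gives
\begin{equation}
\|\psi\|_2^2=\|\psi_e\|_2^2+\|\psi_o\|_2^2 .
\label{eq:two}
\end{equation}

\begin{theorem}[Parity criterion]
\label{thm:parity}
Let $U$ be symmetric, let $U$ and $Z_s$ be square-integrable, and put
$b_s=\E Z_s$. For each $a\in\R^q$,
\begin{equation}
\|Z_s-sa^\top U\|_2^2=b_s^2+\Var(Z_{s,e})+\|Z_{s,o}-sa^\top U\|_2^2 .
\label{eq:exact}
\end{equation}
In particular, no linear tangent has error below
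$[b_s^2+\Var(Z_{s,e})]^{1/2}$. If $\delta_s/s\to D_x$ in $L^2$ as
$s\downarrow0$, and $h=g^\top D_x$, then
\begin{equation}
\lim_{s\downarrow0}s^{-2}\|Z_s-sa^\top U\|_2^2
=\|h_e\|_2^2+\|h_o-a^\top U\|_2^2 .
\label{eq:limit}
\end{equation}
The error is therefore $o(s)$ precisely when $h_e=0$ and $h_o=a^\top U$
almost surely.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:exact} is \eqref{eq:two} for $\psi=Z_s-sa^\top U$, whose
even part $Z_{s,e}$ has mean $b_s$. Since $g$ is fixed, $Z_s/s\to h$ in $L^2$.
The limit in \eqref{eq:limit} is thus $\|h-a^\top U\|_2^2$, and
\eqref{eq:two} applies again. The other two assertions hold because all the
terms are nonnegative.
\end{proof}

\section{Bilinear ridges and additive fits}

\subsection{Sampler expansion}

Let $\widetilde x$ be the image on its finite pixel grid, extended by a fixed
padding rule, and let $B$ be its channelwise bilinear interpolant. Assume from
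now on that $U$ is bounded and that, for small $s$, no clipping occurs and
\[
T_{su}(x)_p=B\bigl(p+\eta_p(su)\bigr),\qquad
\eta_p(su)=sV_pu+O(s^2),
\]
uniformly over pixels $p$ and points $u$ in the support of $U$. The matrix
$V_p\in\R^{2\times q}$ has rows $V_{p,1},V_{p,2}$. Put
$\nabla_i^c\widetilde x_p=(\widetilde x_{p+e_i}-\widetilde x_{p-e_i})/2$ and
$\Delta_{ii}\widetilde x_p=\widetilde x_{p+e_i}-2\widetilde x_p
+\widetilde x_{p-e_i}$.

For a displacement $\eta$ with $|\eta_1|,|\eta_2|<1$ and signs
$\sigma_1,\sigma_2\in\{\pm1\}$, the definition of $B$ reads
\begin{equation}
\begin{split}
B(p+\eta)-\widetilde x_p
={}&\sum_{i=1}^2|\eta_i|\,(\widetilde x_{p+\sigma_ie_i}-\widetilde x_p)\\
&+|\eta_1\eta_2|\,(\widetilde x_{p+\sigma_1e_1+\sigma_2e_2}
-\widetilde x_{p+\sigma_1e_1}-\widetilde x_{p+\sigma_2e_2}+\widetilde x_p).
\end{split}
\label{eq:cell}
\end{equation}
For either sign $\sigma_i$, the $i$th summand equals
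$\eta_i\nabla_i^c\widetilde x_p+\frac12|\eta_i|\Delta_{ii}\widetilde x_p$,
which is Lipschitz in $\eta_i$. Insert $\eta=sV_pu+O(s^2)$, multiply by
$g_p^\top$ and sum over the grid. The second line of \eqref{eq:cell}
contributes $O(s^2)$. Hence, uniformly on the support of $U$,
\begin{equation}
Z_s(u)=sF(u)+O(s^2),\qquad F(u)=\ell^\top u+H(u),
\label{eq:expansion}
\end{equation}
where
\[
\ell^\top u=\sum_{p,i}(g_p^\top\nabla_i^c\widetilde x_p)\,V_{p,i}u,\qquad
H(u)=\frac12\sum_{p,i}(g_p^\top\Delta_{ii}\widetilde x_p)\,|V_{p,i}u| .
\]
Let $\mathcal N$ consist of $e_1,\dots,e_q$ and one unit vector on each
further line spanned by a nonzero row $V_{p,i}$. Collecting parallel rows
gives
\begin{equation}
H(u)=\sum_{n\in\mathcal N}C_n|n^\top u|,\qquad
C_n=\frac12\sum_{V_{p,i}^\top\parallel n}
(g_p^\top\Delta_{ii}\widetilde x_p)\,\|V_{p,i}\| .
\label{eq:ridges}
\end{equation}
A direction $n\in\mathcal N$ is \emph{off-coordinate} if it has at least two
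nonzero entries.

\subsection{Reading a coefficient from four corners}

Call $A:\R^q\to\R$ \emph{additive} if $A(u)=\sum_r\phi_r(u_r)$ for some real
functions $\phi_r$. Given a point $w$ and vectors $v,v'$ along two different
coordinate axes, define
\[
\square\psi=\psi(w+v)+\psi(w+v')-\psi(w)-\psi(w+v+v').
\]
In each coordinate $v$ or $v'$ vanishes, so $\square A=0$ for every additive
$A$. Write $Q=(-\rho,\rho)^q$, where $\rho>0$.

\begin{proposition}[Four-corner identity]
\label{prop:four}
For each off-coordinate $n\in\mathcal N$ there are such a rectangle, with
corners in $Q$, and an $\varepsilon>0$ for which
\begin{equation}
\boxed{\ \square H=2\varepsilon C_n.\ }
\label{eq:four}
\end{equation}
Consequently, if $H$ agrees on $Q$ with an additive function, all its
off-coordinate coefficients are zero.
\end{proposition}

\begin{proof}
The space $n^\perp$ is not a finite union of proper subspaces. It therefore
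contains a point $w$ with $\nu^\top w\ne0$ for all
$\nu\in\mathcal N\setminus\{n\}$, and by scaling we may take $w\in Q$. Choose
$i\ne j$ with $n_in_j\ne0$, and set
\[
v=\varepsilon e_i/n_i,\qquad v'=-\varepsilon e_j/n_j .
\]
For small $\varepsilon$, the four corners lie in $Q$ and each $\nu^\top u$
with $\nu\ne n$ has one sign on all of them. There $|\nu^\top u|$ agrees with
a linear, hence additive, function and contributes nothing to $\square H$.
The form $n^\top u$ takes the values $\varepsilon,-\varepsilon,0,0$, so it
contributes $C_n(\varepsilon+\varepsilon-0-0)$.
\end{proof}

\subsection{Coupled reconstruction and the additive obstruction}

Put $K_r=H(e_r)$. We compare the coupled response $F$ with the axiswise
assembly $F_{\mathrm{ax}}(u)=\ell^\top u+\sum_rK_r|u_r|$ and with the classes
\[
\mathcal A=\operatorname{span}\{1,U_r,|U_r|:r\le q\},\qquad
\mathcal G=\Bigl\{\sum_r\phi_r(U_r):\phi_r\in L^2(P_{U_r})\Bigr\}.
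\]
Both classes contain $\ell^\top U$. The corresponding defects
$\|F-F_{\mathrm{ax}}\|_2$, $\dist(F,\mathcal A)$ and $\dist(F,\mathcal G)$
are therefore
\[
\dax=\Bigl\|H-\sum_rK_r|U_r|\Bigr\|_2,\qquad
\dadd=\dist(H,\mathcal A),\qquad
\dall=\dist(H,\mathcal G),
\]
and $\dall\le\dadd\le\dax$. We say that $U$ has \emph{full local support} if,
for some $\rho>0$, every nonempty open subset of $Q$ has positive
probability. For independent coordinates, this is the same as asking each
marginal to charge every nonempty open subinterval of $(-\rho,\rho)$.

\begin{theorem}[Error expansions and obstruction criteria]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every nonempty $\mathcal S\subset L^2(P_U)$,
\begin{equation}
\inf_{A\in\mathcal S}\|Z_s-sA\|_2=s\dist(F,\mathcal S)+O(s^2).
\label{eq:stable}
\end{equation}
In particular, $sF$ has error $O(s^2)$. The errors of $s\ell^\top U$, of
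$sF_{\mathrm{ax}}$, and of the best fits in $\mathcal A$ and $\mathcal G$ are
$s\|H\|_2$, $s\dax$, $s\dadd$ and $s\dall$, each up to $O(s^2)$.

\item[(b)] If $U$ is symmetric, then
$\dadd=\dist(H,\operatorname{span}\{1,|U_1|,\dots,|U_q|\})$ and
\[
\inf_{a\in\R^q}\|Z_s-sa^\top U\|_2=s\|H\|_2+O(s^2).
\]

\item[(c)] If the coordinates of $U$ are independent, then $\mathcal G$ is
closed and
\[
P_{\mathcal G}H=\E H+\sum_r\bigl(\E[H\mid U_r]-\E H\bigr),\qquad
\dall^2=\Var(H)-\sum_r\Var\bigl(\E[H\mid U_r]\bigr).
\]

\item[(d)] If $U$ has full local support, then $H=0$ almost surely if and
only if every $C_n$ is zero, and
\[
\dax>0\iff\dadd>0\iff C_n\ne0\text{ for some off-coordinate }n .
\]
If the coordinates are also independent, these conditions are equivalent to
$\dall>0$. When they hold, the best additive fit has error $\Theta(s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:expansion} and the triangle inequality, $\|Z_s-sA\|_2$ and
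$s\|F-A\|_2$ differ by at most $\|Z_s-sF\|_2=O(s^2)$, whatever $A$ is. Take
infima.

(b) For even $\beta$, the function $F-a^\top U-\beta$ has even part $H-\beta$
and odd part $(\ell-a)^\top U$. By \eqref{eq:two}, its least norm over $a$ is
$\|H-\beta\|_2$. Minimizing over
$\beta\in\operatorname{span}\{1,|U_1|,\dots,|U_q|\}$ gives the first claim.
Taking $\beta=0$ and using (a) gives the second.

(c) For $\psi\in L^2(P_U)$, put
\begin{equation}
\psi_r(t)=\E\,\psi(U_1,\dots,U_{r-1},t,U_{r+1},\dots,U_q),\qquad
\psi^*(u)=\E\psi+\sum_r\bigl(\psi_r(u_r)-\E\psi\bigr).
\label{eq:average}
\end{equation}
Independence gives $\E[\psi\mid U_r]=\psi_r(U_r)=\E[\psi^*\mid U_r]$ for each
$r$. Thus $\psi^*\in\mathcal G$ and $\psi-\psi^*\perp\mathcal G$, so $\psi^*$
is the point of $\mathcal G$ nearest to $\psi$. A set in which every point
has a nearest point is closed. Pythagoras gives
$\dall^2=\Var(H)-\Var(H^*)$, and the summands of $H^*$ are independent.

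(d) If all off-coordinate coefficients vanish, then $H(u)=\sum_rK_r|u_r|$,
and the three defects are zero.

Conversely, each defect equals $\|H-A\|_2$ for a \emph{continuous} additive
function $A$. For $\dax$ this is the definition. For $\dadd$ it holds because
$\mathcal A$ is spanned by finitely many such functions. For $\dall$, under
independence, take $A=H^*$: since $H$ is Lipschitz on $\R^q$, so are its
averages $H_r$ in \eqref{eq:average}. If the defect is zero, the open set
$\{u\in Q:H(u)\ne A(u)\}$ has probability zero and is therefore empty. By
Proposition~\ref{prop:four}, all off-coordinate coefficients vanish.

Finally, if $H=0$ almost surely, the same reasoning with $A=0$ gives
$0=H(u)=\sum_rC_{e_r}|u_r|$ on $Q$. Evaluating on the axes shows that the
remaining coefficients vanish too. The converse is immediate from
\eqref{eq:ridges}, and the $\Theta(s)$ statement follows from (a).
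\end{proof}

Consider the example $H(u)=|u_1+u_2|$ of \cite{bs}, with $U$ uniform on
$[-1,1]^2$. On the square, averaging gives the continuous fit
$H^*(u)=\frac13+\frac12(u_1^2+u_2^2)$. At the corners $(t,0)$, $(0,-t)$,
$(0,0)$, $(t,-t)$, with $0<t<1$, we have $\square H=2t$ and $\square H^*=0$.
The two functions thus differ on a nonempty open subset of the square, and
$\dall>0$.

\subsection{Realized margins and dependent parameters}

The transfer to the network margin, Corollary~6 of \cite{bs}, requires only a
change of remainder.

\begin{corollary}[Realized margins]
\label{cor:real}
Theorem~\ref{thm:main} remains true with $Z_s$ replaced by
$\Delta_s(U)=m(T_{sU}(x))-m(x)$ and $O(s^2)$ replaced by $o(s)$. If
$\nabla m$ is Lipschitz near $x$, the remainders are again $O(s^2)$.
\end{corollary}

\begin{proof}
By \eqref{eq:cell}, $\delta_s=O(s)$ uniformly on the support of $U$.
Differentiability at $x$ gives $\Delta_s-Z_s=o(s)$ uniformly, and a Lipschitz
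gradient gives $O(s^2)$. So \eqref{eq:expansion} holds for $\Delta_s$ with
the stated remainder. The proof of Theorem~\ref{thm:main} uses no other
property of $Z_s$.
\end{proof}

The unrestricted obstruction is stated in \cite{bs,bsalt} only for
independent coordinates. Sliding the rectangle covers dependent laws with a
positive density, even if no best fit exists.

\begin{proposition}[Obstruction under dependent laws]
\label{prop:dependent}
Suppose that $U$ has a density that is positive almost everywhere on $Q$.
Then $\dall>0$ if and only if $C_n\ne0$ for some off-coordinate $n$.
\end{proposition}

\begin{proof}
If no such coefficient exists, then $H\in\mathcal G$. Conversely, suppose
$\dall=0$. Passing to a subsequence, we obtain additive functions $A_k$ that
converge to $H$ almost surely, and hence Lebesgue-almost everywhere on $Q$.
Fix an off-coordinate $n$ and its rectangle from
Proposition~\ref{prop:four}. For almost every small $z\in\R^q$, convergence
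holds at all four corners translated by $z$, so
\[
\square\,H(\,\cdot+z)=\lim_k\square\,A_k(\,\cdot+z)=0 .
\]
The left side is continuous in $z$. Hence $\square H=0$, and \eqref{eq:four}
gives $C_n=0$.
\end{proof}

\begin{remark}[Full local support is not enough]
Let $U$ be concentrated on a countable dense subset of $Q$ whose points have
distinct first coordinates, with positive mass at each point. Then $U$ has
full local support. But $H(U)$ is a bounded Borel function of $U_1$, so
$\dall=0$ whatever the coefficients are. Some further hypothesis, such as
independence or a positive density, is therefore needed.
\end{remark}

\section{Discussion}

\resultlead{One test for all surrogate classes}
Comparing the response at two opposite points detects what a linear tangent
misses. Comparing it at four corners detects what an additive model misses.
The surrogate class enters the obstruction argument only through the
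continuity of its best fit. Independence is used there only to express that
fit through averages of $H$, and symmetry is not used.

\resultlead{Scope}
The results concern the identity-aligned bilinear sampler, a fixed margin and
the limit $s\downarrow0$. The size $\varepsilon$ of the rectangle depends on
the separation of the ridge directions, and we claim no lower bound on
$\dall$ that is uniform over grids or parameter laws. We do not revisit the
threat-selection results or the experiments of \cite{bs}.

\begin{thebibliography}{99}
\footnotesize

\bibitem{simard1991}
P. Simard, B. Victorri, Y. LeCun, J. Denker,
Tangent Prop: A formalism for specifying selected invariances in an adaptive
network, in: NeurIPS 4 (1991) 895--903.

\bibitem{bs}
K. Bounja, A. Sakat,
Tangent incompleteness under coupled image transformations: margin
reconstruction and decision consequences, arXiv:2611.28110, 2026.

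\bibitem{bsalt}
K. Bounja, A. Sakat,
First-order coupling in geometric image transformations: Additive
obstructions and decision consequences, another version of arXiv:2611.28110.

\bibitem{ds1951}
S.P. Diliberto, E.G. Straus,
On the approximation of a function of several variables by the sum of
functions of fewer variables, Pacific J. Math. 1 (1951) 195--210.

\bibitem{ismailov}
V. Ismailov,
Notes on ridge functions and neural networks, arXiv:2005.14125, 2020.

\bibitem{hoeffding1948}
W. Hoeffding,
A class of statistics with asymptotically normal distribution,
Ann. Math. Statist. 19 (1948) 293--325.

\bibitem{he2020}
J. He, L. Li, J. Xu, C. Zheng,
ReLU deep neural networks and linear finite elements,
J. Comput. Math. 38 (2020) 502--527; arXiv:1807.03973.

\bibitem{hu2026}
K. Hu, J. Wang, J. Xu,
ReLU$^k$ neural de Rham complexes, arXiv:2607.22478, 2026.

\bibitem{diaconis1984}
P. Diaconis, M. Shahshahani,
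On nonlinear functions of linear combinations,
SIAM J. Sci. Statist. Comput. 5 (1984) 175--191.

\end{thebibliography}
\end{document}
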